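# The Implications between Friedrichs–Sobolev Inequalities of Different Orders on Bounded Domains in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\Omega$ be a bounded domain in the space $E^n$ of points $t=(t_1,\dots,t_n)$, and let $1<p<\infty$ be fixed. We write $x^{(m)}$ for the vector of the derivatives $\partial^\alpha x$, $|\alpha|=m$, and $W^l_p(\Omega)$ for the space of functions with $x,x^{(1)},\dots,x^{(l)}\in L_p(\Omega)$. A pair of integers $(m,l)$, $0\le m<l$, will be called a *Friedrichs pair* of $\Omega$ if for every $\varepsilon>0$ there are finitely many $\varphi_k\in C_0^\infty(\Omega)$ such that

$$\|x^{(m)}\|_p\le \varepsilon\,\|x^{(l)}\|_p+\sum_k\Big|\int_\Omega x\,\varphi_k\,dt\Big|\qquad\text{for all } x\in W^l_p(\Omega). \tag{1.1}$$

The set of these pairs is denoted by $\mathfrak F(\Omega)$.

Inequality (1.1) is the homogeneous form of the Friedrichs–Sobolev inequality from which ROTHE [*10*; theorem 4.3] obtains an existence theorem for variational integrals and a generalization of RELLICH's lemma. He assumes that Sobolev's imbedding theorems hold in $\Omega$, so that all pairs are available at once. On a general domain some pairs may survive while others fail. We ask which sets $\mathfrak F(\Omega)$ are possible.

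A *block* is a nonempty set $[a,b]$ of consecutive integers. If $J$ is a finite set of nonnegative integers, let $J^{m,l}$ consist of all integers $j\ge0$ such that

$$m-(b-a)\le j\le m+(b-l)\qquad\text{for some block } [a,b]\subset J \text{ with } b\ge l. \tag{1.2}$$

For a set $\mathfrak F$ of pairs and $N\ge1$ put

$$J_N=\{j:(j,N)\in\mathfrak F\}\cup\{N\}. \tag{1.3}$$

We call $\mathfrak F$ *closed* if $J_N^{m,l}\subset J_N$ for every $N$ and every $(m,l)\in\mathfrak F$.

**Theorem 1.1.** *Let $1<p<\infty$.*

(i) *For every bounded domain $\Omega\subset E^n$ the set $\mathfrak F(\Omega)$ is closed.*

(ii) *If $n\ge3$, every closed set of pairs equals $\mathfrak F(\Omega)$ for some bounded domain $\Omega\subset E^n$.*

For a single hypothesis this gives the following answer.

**Theorem 1.2.** *Let $n\ge3$ and $1<p<\infty$. In order that $(m',l')$ be a Friedrichs pair of every bounded domain in $E^n$ having the Friedrichs pair $(m,l)$, it is necessary and sufficient that*

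$$l'\ge l,\qquad l'-m'\ge l-m,$$

*and that at least one of the following holds:*

$$m'\ge m,\qquad l'\ge 2l-m,\qquad l=m+1 .$$

*The sufficiency holds in every dimension.*

For instance, $(1,3)$ implies $(0,5)$, but for $n\ge3$ it does not imply $(0,4)$. As another example, give $W^l_p$ the norm $(\|x\|_p^p+\|x^{(l)}\|_p^p)^{1/p}$ used in [*10*]. Then compactness of the imbedding in $L_p$ passes from $l$ to $l+1$ on every bounded domain, although the new norm does not involve $x^{(l)}$.

Domains on which $(0,1)$ fails are classical [*3*], [*4*]. The first order theory for arbitrary domains is given by MAZ'YA [*6*]. Many examples of what can go wrong at higher orders, including the loss of intermediate derivatives, are found in [*6*], [*7*], [*8*]. The customary way of changing the order is to apply an inequality to derivatives and to compose the results. In a refined form this underlies the higher order imbeddings of CIANCHI, PICK and SLAVÍKOVÁ [*2*]. It leads from $(0,1)$ to every pair, and from $(0,2)$ to $(0,4)$, but not from $(0,2)$ to $(0,3)$. We know of no earlier statement of the rule (1.2), nor of any complete list of implications.

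Part (i) is proved in section 3 by substituting $Lx$ for $x$ in (1.1), where $L$ is a differential operator built from the Euler operator. Part (ii) says that nothing else can be deduced. Its proof rests on two statements.

α) Let $l\ge2$, and let $\Phi$ be a local operator, not assumed linear, with $\Phi0=0$. If $(\Phi u)^{(l)}$ is dominated pointwise by the derivatives of $u$ with orders in $J$, then $(\Phi u)^{(m)}$ is dominated by those with orders in $J^{m,l}$ (section 4).

β) The value $v^{(m)}(z)$ can be estimated by an integral of $v^{(l)}$ over a finite network of segments. A given test function $u$ can be continued over this network at a cost, measured in the orders $J$, which depends only on its derivatives at $z$ with orders in $J^{m,l}$ (section 5).

Statement α) is related to the theorems of PEETRE [*9*] and SLOVÁK [*11*] on local operators, but is proved directly. Statement β) follows from it by a duality modelled on that between Lipschitz functions and molecules [*1*]. Finitely many applications of β) produce a measure for which the desired inequalities hold and a prescribed one fails. In section 6 and Appendix A such measures are turned into a domain, by patching polynomials in the manner of WHITNEY [*12*] and JONES [*5*]. Theorem 1.2 and other consequences are derived in Appendix B.

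The assumption $n\ge3$, rather than $n\ge2$, serves only to keep the segments of the network from crossing. We do not know whether (ii) holds in the plane.

## 2. Preliminaries

We write $C^\infty=C^\infty(E^n)$. The space of polynomials of degree at most $k$ is $\mathcal P_k$, and $T^k_zu\in\mathcal P_k$ is the Taylor polynomial of $u$ at $z$. We put

$$|u|_J=\sum_{j\in J}|u^{(j)}|,$$

a function of the point, equal to $0$ if $J$ is empty. The $L_p$ norm with respect to a measure $\mu$, or over a set $G$, is $\|\cdot\|_\mu$ or $\|\cdot\|_G$. Further,

$$Q=[0,1]^n,\qquad Q'=(0,1)^{n-1}\times[0,1),\qquad H=\{t_n\le0\}.$$

The class $\mathcal D$ consists of those $v\in C^\infty$ which vanish in some half-space $t_n<\delta$, $\delta>0$.

We use two classical facts about open rectangular boxes. Every pair is a Friedrichs pair of a box. Reflection of sufficiently high order in a face gives a linear extension operator bounded in each of $W^0_p,\dots,W^l_p$.

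If $L$ is a linear differential operator, $L^{(k)}$ denotes the family of operators $\partial^\alpha L$, $|\alpha|=k$. We say that $j$ is one of the *orders of* $L^{(k)}$ if some member of the family, written as $\sum c_\beta(t)\partial^\beta$, has a coefficient $c_\beta\not\equiv0$ with $|\beta|=j$.

Let $\Theta=\sum t_i\partial_i$ and $(y)_s=y(y-1)\cdots(y-s+1)$, $(y)_0=1$. Then

$$\partial^\alpha\Theta=(\Theta+|\alpha|)\partial^\alpha,\qquad (\Theta)_s=\sum_{|\beta|=s}\frac{s!}{\beta!}\,t^\beta\partial^\beta . \tag{2.1}$$

Hence, if $g$ is a polynomial of degree $s$, then $g(\Theta)$ is the constant $g(0)$ plus terms of orders $1,\dots,s$.

Finally, for a linear functional $\Lambda$ on $\mathcal P_{l-1}$ put

$$M_\Lambda(y)=\sum_{|\beta|=l-1}\big|\Lambda\big((\,\cdot\,-y)^\beta\big)\big| .$$

The derivative of $T_y^{l-1}v$ with respect to $y_i$ is $\sum_{|\beta|=l-1}\partial_i\partial^\beta v(y)(\,\cdot\,-y)^\beta/\beta!$. Therefore, for $v\in C^\infty$ and any broken line $\gamma$ from $y$ to $y'$,

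$$\big|\Lambda(T^{l-1}_{y'}v-T^{l-1}_yv)\big|\le\int_\gamma M_\Lambda\,|v^{(l)}|\,ds . \tag{2.2}$$

## 3. Proof that $\mathfrak F(\Omega)$ is closed

Fix $N$, a pair $(m,l)\in\mathfrak F(\Omega)$, and a block $[a,b]\subset J_N$ with $r=b-l\ge0$. Call a differential operator $A$ with polynomial coefficients *small* if (1.1) holds with $Ax$ in place of $x^{(m)}$ and $N$ in place of $l$. Sums of small operators are small. Since $\Omega$ is bounded, a small operator stays small when multiplied on the left by a polynomial.

**Lemma 3.1.** *Let $L$ have polynomial coefficients and order at most $r$, and let the orders of $L^{(l)}$ lie in $J_N$. Then the members of $L^{(m)}$ are small.*

**Proof.** If $x\in W^N_p$, then $Lx\in W^l_p$. We apply (1.1) to $Lx$ and observe that $\int (Lx)\varphi\,dt=\int x\,L^*\varphi\,dt$. Moreover $\|(Lx)^{(l)}\|_p\le C\sum_{j\in J_N}\|x^{(j)}\|_p$. By the definition of $J_N$, this is at most $C'\|x^{(N)}\|_p$ plus finitely many terms $|\int x\varphi\,dt|$. ∎

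We now show, by downward induction on $j$ in the range (1.2), that all derivatives of order $j$ are small. Note that $(m-l)_s\ne0$ for every $s$.

Let $m\le j\le m+r$. Put $s=m+r-j$ and

$$L=(\Theta-l)_s\,\partial^\beta,\qquad|\beta|=j-m .$$

For $|\gamma|=l$ we have $\partial^\gamma L=(\Theta)_s\partial^{\beta+\gamma}$, which contains only the order $b$. For $|\alpha|=m$,

$$\partial^\alpha L=(m-l)_s\,\partial^{\alpha+\beta}+\text{terms of orders } j+1,\dots,m+r .$$

By lemma 3.1 and the induction hypothesis, $\partial^{\alpha+\beta}$ is small.

Let $j=m-d\ge0$ with $1\le d\le b-a$. Put

$$L=t_1^d\,(\Theta-l+d)_r .$$

For $|\gamma|=l-d$ the operator $\partial^\gamma(\Theta-l+d)_r=(\Theta)_r\partial^\gamma$ contains only the order $b-d$. By Leibniz' rule the members of $L^{(l)}$ are combinations, with polynomial coefficients, of derivatives of order at most $d$ of these operators. Their orders therefore lie in $[b-d,b]\subset J_N$. For $|\alpha|=j$,

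$$\partial_1^d\partial^\alpha L=\frac{(\alpha_1+d)!}{\alpha_1!}\,(m-l)_r\,\partial^\alpha+\text{terms of orders } j+1,\dots,m+r ,$$

so $\partial^\alpha$ is small. This proves theorem 1.1 (i).

## 4. Local operators dominated by derivatives

In this section $n\ge2$. The precise form of statement α) is

**Theorem 4.1.** *Let $l\ge2$, $0\le m<l$, $N\ge1$ and $J\subset[0,N]$. Let $\Phi:C^\infty\to C^{l-1,1}(Q)$ be any map with the following properties.*

A) *$\Phi0=0$, and $T^{l-1}_z\Phi u$ depends only on $z$ and $T^N_zu$.*

B) *$|(\Phi u)^{(l)}|\le|u|_J$ almost everywhere in $Q$, for every $u$.*

*Then $|(\Phi u)^{(m)}|\le C\,|u|_{J^{m,l}}$ everywhere in $Q$, where $C=C(n,l,N)$.*

Two lemmas are needed. The first will show that $\Phi$ is linear, and the second treats linear operators.

**Lemma 4.1.** *Let $f(z,\zeta)$ be a smooth function of $z$ in an open set $U\subset E^n$ and of the real variables $\zeta=(\zeta_\beta)_{|\beta|\le r}$. Put $Fu(z)=f(z,(\partial^\beta u(z)))$. Suppose that for all $u\in C^\infty$ and $z\in U$*

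$$|(Fu)^{(2)}(z)|\le C(z)\big(1+|u|_{[0,r+2]}(z)\big).$$

*Then $f$ is affine in $\zeta$.*

**Proof.** Put $a_\beta=\partial f/\partial\zeta_\beta$ for $|\beta|=r$. It suffices to show that the $a_\beta$ depend on $z$ only, for we may then subtract $\sum a_\beta\zeta_\beta$ and use induction on $r$.

Let $D=\partial/\partial z_1+\sum_\gamma\zeta_{\gamma+e_1}\,\partial/\partial\zeta_\gamma$, so that $\partial_1^2Fu$ is given by $D^2f$. As a function of the variables of order $r+1$, $D^2f$ is a polynomial of degree at most two. Its quadratic part must vanish by the growth assumption, and the coefficients of its linear part are then bounded by $C(z)$.

The commutator of $\partial/\partial\zeta_\gamma$ with $D$ is $\partial/\partial\zeta_{\gamma-e_1}$ if $\gamma_1>0$, and zero otherwise. For $\beta=re_2$ we obtain

$$\frac{\partial}{\partial\zeta_{\beta+e_1}}D^2f=2Da_\beta .$$

Thus $|Da_\beta|\le C(z)$ for all values of the variables. Suppose that $\partial a_\beta/\partial\zeta_\gamma\not\equiv0$ for some $\gamma$, and take $|\gamma|$ maximal. Then $Da_\beta$ is an affine function of $\zeta_{\gamma+e_1}$ with slope $\partial a_\beta/\partial\zeta_\gamma$, and is unbounded at some $z$. Hence $a_{re_2}$ does not depend on $\zeta$.

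In other words, the principal symbol $\sum a_\beta\xi^\beta$ of the linearization of $F$ is independent of $\zeta$ when $\xi=e_2$. The hypothesis is preserved by rotation of the coordinates. So the same is true for every unit vector $\xi$, and all $a_\beta$ are independent of $\zeta$. ∎

**Lemma 4.2.** *Let $L$ be a linear differential operator with smooth coefficients in an open subset of $E^n$, and let $m<l$. If the orders of $L^{(l)}$ lie in $J$, then those of $L^{(m)}$ lie in $J^{m,l}$.*

**Proof.** Write $e^{-t\cdot\xi}Le^{t\cdot\xi}=\sum_r\sigma_r(t,\xi)$, where $\sigma_r$ is a form of degree $r$ in $\xi$, and $\sigma_r=0$ for $r<0$. Let $\partial_\tau=\sum\tau_i\,\partial/\partial t_i$. The part of order $j$ of $\partial_\tau^kL$ has the symbol

$$\sum_{q=0}^k\binom kq(\tau\cdot\xi)^{k-q}\,\partial_\tau^q\sigma_{j-k+q}. \tag{4.1}$$

By hypothesis, (4.1) vanishes identically for $k=l$ and $j\notin J$.

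Let $m-d$ be one of the orders of $L^{(m)}$; here $d\le m$ may have either sign. The powers $\partial_\tau^m$ span the derivatives of order $m$. Hence some $\partial_\tau^q\sigma_{q-d}$ is nonzero at some point, which we take as origin. Replace every $\sigma_r$ by the homogeneous part of degree $r+d$ of its Taylor series in $t$. The new symbols do not all vanish. They still satisfy the hypothesis, since for $k=l$ the new expression (4.1) is the part of degree $j-l+d$ of the old one.

Let $r$ be the greatest index with $\sigma_r\ne0$, and put $b=l+r$. For $k=l$, $j=b$, the sum (4.1) equals $(\tau\cdot\xi)^l\sigma_r$, so $b\in J$. Also $r+d\ge0$, that is, $m-d\le m+(b-l)$. If $d\le0$, the block $[b,b]$ shows that $m-d\in J^{m,l}$.

If $d>0$ it remains to prove that $[b-d,b]\subset J$. Suppose that $b-e\notin J$, where $1\le e\le d$. Since $e<l$, we may divide (4.1) by $(\tau\cdot\xi)^{l-e}$ and get

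$$\sum_{q=0}^e\binom lq(\tau\cdot\xi)^{e-q}\,\partial_\tau^q\sigma_{r-e+q}=0 .$$

Therefore $\partial_\tau^e\sigma_r(t,\xi)=0$ whenever $\tau\perp\xi$. Fix a unit vector $\xi$ and use orthonormal coordinates of which $t\cdot\xi$ is the first. The form $\sigma_r(\cdot,\xi)$ has degree $r+d$, and degree less than $d$ in the remaining coordinates. So each of its monomials contains the factor $(t\cdot\xi)^{r+1}$. The coefficients are bounded uniformly in $\xi$, and we conclude that

$$|\sigma_r(t,\xi)|\le C\,|t\cdot\xi|^{r+1}\qquad(|t|=|\xi|=1).$$

For fixed $t$, the form $\sigma_r(t,\cdot)$ of degree $r$ thus vanishes to order $r+1$ at any unit vector orthogonal to $t$. Such a vector exists because $n\ge2$. Hence $\sigma_r=0$, a contradiction. ∎

**Proof of theorem 4.1.** Given $z\in Q$, choose $z'\in Q$ with $|z-z'|\ge1/2$. Let $\chi$ be a translate of a fixed cut-off function, equal to $1$ near $z$ and to $0$ near $z'$, and put $w=\chi T_z^Nu$. By A), $T_z^{l-1}\Phi w=T_z^{l-1}\Phi u$ and $T^{l-1}_{z'}\Phi w=0$. Taylor's formula and B) give

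$$|(\Phi u)^{(j)}|\le C\,|u|_{[0,N]}\qquad(0\le j\le l), \tag{4.2}$$

everywhere if $j<l$ and almost everywhere if $j=l$.

By A) we may write $\Phi u(z)=f(z,(\partial^\beta u(z))_{|\beta|\le N})$. We claim that $f$ is continuous. Put $\|u\|_*=\max_Q|u|_{[0,N]}$. Let $\pi,\pi'\in\mathcal P_N$, and let $z,z'\in Q$ have distance $\delta\le1/2$. There is a $w$ equal to $\pi$ near $z$ and to $\pi'$ near $z'$, with $\|w\|_*\le\|\pi\|_*+C\delta^{-N}\|\pi-\pi'\|_*$. Applying (4.2) with $j=1$ to $w$ and to $\pi'$, we find

$$|\Phi\pi(z)-\Phi\pi'(z)|\le C\delta\big(\|\pi\|_*+\|\pi'\|_*+\delta^{-N}\|\pi-\pi'\|_*\big).$$

Since $\delta$ is arbitrary, $\Phi\pi'\to\Phi\pi$ uniformly as $\pi'\to\pi$. This proves the claim.

Let $\omega_\varepsilon(y,\pi)$ be a smooth probability density on $E^n\times\mathcal P_N$, supported where $|y|<\varepsilon$ and $\|\pi\|_*<\varepsilon$. For $z\in U=(\varepsilon,1-\varepsilon)^n$ define

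$$\Phi_\varepsilon u(z)=\iint f\big(z+y,\ (\partial^\beta(u+\pi)(z))\big)\,\omega_\varepsilon(y,\pi)\,dy\,d\pi .$$

Taking the two arguments of $f$ as variables of integration, we see that this is a smooth function of $z$ and of the numbers $\partial^\beta u(z)$. The factor $f(\dots)$ equals $\Phi[(u+\pi)(\,\cdot\,-y)](z+y)$. Hence (4.2) and B) yield, in $U$,

$$|(\Phi_\varepsilon u)^{(j)}|\le C\big(|u|_{[0,N]}+\varepsilon\big)\quad(j\le l),\qquad|(\Phi_\varepsilon u)^{(l)}|\le|u|_J+\varepsilon .$$

Since $l\ge2$, lemma 4.1 shows that $L_\varepsilon u=\Phi_\varepsilon u-\Phi_\varepsilon0$ is a linear differential operator with smooth coefficients. Replacing $u$ by large multiples of $u$, we get

$$|(L_\varepsilon u)^{(m)}|\le C\,|u|_{[0,N]},\qquad|(L_\varepsilon u)^{(l)}|\le|u|_J .$$

By the first inequality the coefficients of $L_\varepsilon^{(m)}$ are bounded by $C$. By the second and lemma 4.2, its orders lie in $J^{m,l}$. Thus $|(L_\varepsilon u)^{(m)}|\le C|u|_{J^{m,l}}$.

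As $\varepsilon\to0$, $L_\varepsilon u$ tends to $\Phi u$ locally uniformly in the interior of $Q$. The last inequality passes to the limit in the sense of distributions. It then holds everywhere in $Q$, because both of its sides are continuous. ∎

## 5. Construction of a measure separating one inequality from the others

From now on $n\ge3$.

**Theorem 5.1.** *Let $\mathfrak F$ be closed, let $S$ be a finite subset of $\mathfrak F$, and let $(i,N)$ be a pair not in $\mathfrak F$. There is a constant $A$ with the following property. For every $\eta>0$ there exist a finite measure $\mu$ with compact support in $Q'$ and a function $u\in\mathcal D$ such that*

$$\|v^{(m)}\|_\mu\le A\,\|v^{(l)}\|_\mu\qquad\text{for all } v\in\mathcal D,\ (m,l)\in S, \tag{5.1}$$

$$\|u^{(N)}\|_\mu<\eta\,\|u^{(i)}\|_\mu . \tag{5.2}$$

We prepare the proof by three lemmas. A *network* is a connected union of finitely many closed segments in $Q'$ which meets $H$. A *network measure* is a finite sum of measures, each given on a network by a density with respect to arc length which lies between two positive constants.

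In the first two lemmas, $\Gamma\subset Q'$ is a finite union of closed segments and points, $z\in\Gamma\setminus H$, $u\in\mathcal D$ and $\varepsilon>0$. The constants $C$ depend only on $n,p,l,N$. The first lemma is statement β).

**Lemma 5.1.** *Let $l\ge2$, $m<l$ and $J\subset[0,N]$. There exist a network measure $\nu$ and a function $\tilde u\in\mathcal D$, equal to $u$ near $\Gamma$, such that*

$$|v^{(m)}(z)|\le\|v^{(l)}\|_\nu\quad(v\in\mathcal D),\qquad\big\||\tilde u|_J\big\|_\nu\le C\,|u|_{J^{m,l}}(z)+\varepsilon .$$

**Proof.** It is enough to treat one derivative $\partial^\alpha v(z)$, $|\alpha|=m$. Indeed, the derivatives can be taken in turn, each new network being added to $\Gamma$, and a fixed multiple of the sum of the measures then serves.

*Step 1. A flow of small cost.* Consider the abstract graph whose vertices are the couples $(y,\pi)\in Q\times\mathcal P_N$. Those with $y\in H$ and $\pi=0$ are called ground vertices. An edge is a triple $e=(y,y',w)$ with $y\ne y'$ in $Q$ and $w\in C^\infty$. It leads from $(y,T^N_yw)$ to $(y',T^N_{y'}w)$.

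A flow assigns linear functionals $\Lambda_e$ on $\mathcal P_{l-1}$ to finitely many edges. Its boundary assigns to each vertex other than a ground vertex the sum of the incoming $\Lambda_e$ minus the sum of the outgoing ones. Its cost is

$$\sum_e\int_{[y_e,y'_e]}M_{\Lambda_e}\,|w_e|_J\,ds . \tag{5.3}$$

Every vertex is joined to a ground vertex by an edge. Hence every finitely supported assignment $\theta$ of functionals to the other vertices is a boundary. Let $q(\theta)$ be the infimum of the costs of the flows with boundary $\theta$. This is a seminorm.

Let $\theta_0$ assign the functional $\Lambda_0P=\partial^\alpha P(z)$ to the vertex $o=(z,T^N_zu)$, and zero to the rest. By the Hahn–Banach theorem there is a linear functional dominated by $q$ and equal to $q$ at $\theta_0$. It is given by a map $F$ from the vertices to $\mathcal P_{l-1}$, which we take to be zero at the ground vertices. Thus $q(\theta_0)=\Lambda_0F(o)$. Moreover, if $w\in C^\infty$ and $F_y=F(y,T^N_yw)$, then

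$$|\Lambda(F_{y'}-F_y)|\le\int_{[y,y']}M_\Lambda\,|w|_J\,ds\qquad\text{for all }\Lambda .$$

The choice $\Lambda P=\partial^\gamma P(y')$, $|\gamma|\le l-1$, gives

$$|\partial^\gamma F_{y'}(y')-\partial^\gamma F_y(y')|\le C\,|y'-y|^{l-|\gamma|}\max_{[y,y']}|w|_J .$$

Put $\phi_\gamma(y)=(\partial^\gamma F_y)(y)$. The last inequality shows that $\partial_k\phi_\gamma=\phi_{\gamma+e_k}$ for $|\gamma|<l-1$. For $|\gamma|=l-1$ it shows that $\phi_\gamma$ is Lipschitz with gradient at most $C|w|_J$. So $\Phi w=\phi_0$ belongs to $C^{l-1,1}(Q)$, and $T^{l-1}_y\Phi w=F_y$. For $w=0$ the polynomial $F_y$ is independent of $y$, hence zero. Theorem 4.1 therefore applies to $\Phi/C$, and

$$q(\theta_0)=\partial^\alpha\Phi u(z)\le C\,|u|_{J^{m,l}}(z). \tag{5.4}$$

Choose a flow with boundary $\theta_0$ and cost less than $q(\theta_0)+\varepsilon$. Discard the edges outside the connected component of $o$. This component contains a ground vertex, since otherwise summation of the boundary over its vertices would give $\Lambda_0=0$.

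*Step 2. Placing the flow in $E^n$.* Associate the function $u$ with the vertex $o$, and the function $\pi$ with every other vertex $(y,\pi)$. At each end of an edge $e$, the function $w_e$ agrees to order $N$ with the function of the vertex. After a change which is arbitrarily small in $C^N$, we may assume that they coincide near that end.

Next move the vertices other than $o$ slightly, to distinct points of $Q'\setminus\Gamma$. The ground vertices stay in $H$, and the others go to the interior of $Q$. Replace the edges, one after another, by broken lines $\gamma_e$ of two segments, with corner in the interior of $Q$ and near the midpoint of the original segment. We require that $\gamma_e$ meet $\Gamma$, the vertices and the earlier lines only at its own ends. The corners excluded by this requirement lie in finitely many two-dimensional planes, so the choice is possible for $n\ge3$.

We keep the functionals $\Lambda_e$. If all changes are small enough, the sum (5.3), taken over the $\gamma_e$, is still less than $q(\theta_0)+\varepsilon$. Also, near each displaced vertex the incident $w_e$ still equal the function of that vertex. A partition of unity now gives a function $\tilde u\in\mathcal D$ equal to $u$ near $\Gamma$ and to $w_e$ near $\gamma_e$.

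Let $y_e,y_e'$ now denote the ends of $\gamma_e$. The boundary of the flow is $\theta_0$, and the Taylor polynomials of $v\in\mathcal D$ vanish at the ground vertices. Hence

$$\partial^\alpha v(z)=\sum_e\Lambda_e\big(T^{l-1}_{y'_e}v-T^{l-1}_{y_e}v\big). \tag{5.5}$$

*Step 3. Passage to the exponent $p$.* Let $\kappa$ be the measure equal to $(M_{\Lambda_e}+\delta)\,ds$ on $\gamma_e$, and let $g=|\tilde u|_J+\delta$. Take $\delta>0$ so small that $c=\int g\,d\kappa<q(\theta_0)+\varepsilon$. Then $\nu=(c/g)^{p-1}\kappa$ is a network measure, and $\|g\|_\nu=c$. By (5.5), (2.2) and Hölder's inequality,

$$|\partial^\alpha v(z)|\le\int|v^{(l)}|\,d\kappa\le c^{1-1/p}\Big(\int|v^{(l)}|^pg^{1-p}\,d\kappa\Big)^{1/p}=\|v^{(l)}\|_\nu .$$

Together with (5.4) this proves the lemma. ∎

**Lemma 5.2.** *There exist a network measure $\nu$ and a function $\tilde u\in\mathcal D$, equal to $u$ near $\Gamma$, such that for all $m<l$ and $v\in\mathcal D$*

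$$|v^{(m)}(z)|+\|v^{(m)}\|_\nu\le C\,\|v^{(l)}\|_\nu,\qquad\|\tilde u^{(N)}\|_\nu\le C\,|u|_{[0,N]}(z)+\varepsilon .$$

**Proof.** Join $o$ by a single edge to a ground vertex at distance at least $1/2$, with $w=\chi T^N_zu$ as in the proof of theorem 4.1. Apply step 2 above, and let $\nu$ be arc length on the resulting broken line. The first inequality follows by successive integration from the end in $H$. The second follows from the form of $w$. ∎

**Lemma 5.3.** *Let $\mu$ be a network measure, $g$ a continuous function, $S$ a finite set of pairs and $\varepsilon>0$. There is a finite sum $\mu'$ of point masses, situated in $\operatorname{supp}\mu\setminus H$, such that $\|g\|_{\mu'}\le\|g\|_\mu+\varepsilon$ and*

$$\|v^{(m)}\|_\mu\le\|v^{(m)}\|_{\mu'}+\|v^{(l)}\|_\mu\qquad(v\in\mathcal D,\ (m,l)\in S).$$

**Proof.** Every network is connected and meets $H$. Successive integration therefore bounds the derivatives of $v$ of order less than $l$ on $\operatorname{supp}\mu$ by $C_\mu\|v^{(l)}\|_\mu$. By Hölder's inequality, the oscillation of $v^{(m)}$ on a subsegment of length $\delta\le1$ is at most $C'_\mu\delta^{1-1/p}\|v^{(l)}\|_\mu$. Cut the segments into sufficiently short pieces, and concentrate the mass of each piece at one of its points. Points of $H$ may be omitted, since $v^{(m)}$ vanishes there. ∎

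**Proof of theorem 5.1.** The pair $(0,1)$ is not in $\mathfrak F$, for otherwise the block $[N,N]$ would give $i\in J_N$. Thus $l\ge2$ for all $(m,l)\in S$.

For $0\le s\le N$ let $K_s$ be the union of $J_N$ with the set of integers $0\le j<s$. Then $K_0=J_N$ and $K_N=[0,N]$. We claim that

$$K_{s+1}^{m,l}\subset K_s\qquad\text{for }(m,l)\in\mathfrak F,\ s<N. \tag{5.6}$$

Let $j\ge s$ satisfy (1.2) with a block $[a,b]\subset K_{s+1}$. If $a>s$, the block lies in $J_N$, and so does $j$. If $a\le s$, we use the block $[s+1,b]\subset J_N$, which is nonempty because $b>j$. Since $b\ge l>m$, we have $m-(b-s-1)\le s\le j$. Again $j\in J_N$, and (5.6) is proved.

Fix $\varepsilon>0$. We construct measures $\mu_0,\dots,\mu_{N+1}$ and modify $u$ as we go. In every application of lemma 5.1 or 5.2, $\Gamma$ is the union of all supports obtained so far, so that later modifications do not disturb earlier estimates. Put $c_s=\||u|_{K_s}\|_{\mu_s}$. The constants below do not depend on $\varepsilon$.

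Let $\mu_0$ be the unit mass at the center of $Q$, and let $u\in\mathcal D$ equal $(t_1-\frac12)^i$ near that point. Since $i\notin J_N$,

$$c_0=0,\qquad\|u^{(i)}\|_{\mu_0}\ge1 .$$

Suppose that $\mu_s$ is given, $s\le N$. Let $\mu_s'=\sum_k\rho_k\delta_{z_k}$ be furnished by lemma 5.3 with $g=|u|_{K_s}$; for $s=0$ take $\mu_0'=\mu_0$.

If $s<N$, apply lemma 5.1 with $J=K_{s+1}$ to every $z_k$ and every $(m,l)\in S$. Let $\mu_{s+1}$ be the sum of the resulting measures, each multiplied by the corresponding $\rho_k$. Then $\|v^{(m)}\|_{\mu'_s}\le\|v^{(l)}\|_{\mu_{s+1}}$ for $(m,l)\in S$. If the errors in lemma 5.1 are small enough, (5.6) gives

$$c_{s+1}\le C(c_s+\varepsilon).$$

If $s=N$, form $\mu_{N+1}$ in the same way from lemma 5.2. Then

$$\|v^{(m)}\|_{\mu_N'}+\|v^{(m)}\|_{\mu_{N+1}}\le C\,\|v^{(l)}\|_{\mu_{N+1}},\qquad\|u^{(N)}\|_{\mu_{N+1}}\le C(c_N+\varepsilon).$$

Put $\mu=\mu_0+\dots+\mu_{N+1}$. The estimates for $v$, together with lemma 5.3, give (5.1) with $A$ independent of $\varepsilon$. Since $N\in K_s$ for every $s$, the estimates for $u$ give $\|u^{(N)}\|_\mu\le C\varepsilon$. For small $\varepsilon$ we obtain (5.2). ∎

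## 6. Proof of the existence of a domain with prescribed Friedrichs pairs

The passage from measures to open sets is made by the next theorem, whose proof is deferred to Appendix A.

**Theorem 6.1.** *Let $S$ be a finite set of pairs. Let a finite measure $\mu$ with compact support in $Q'$ and a function $u\in\mathcal D$ satisfy* (5.1) *and* (5.2)*. Then there is a connected finite union $G\subset(-1,2)^n$ of open boxes, meeting $H$, such that*

$$\|x^{(m)}\|_G\le C(A+1)\,\|x^{(l)}\|_G \tag{6.1}$$

*for all $(m,l)\in S$ and all $x\in W^l_p(G)$ which vanish in $G\cap H$, and*

$$\|u^{(N)}\|_G<C\eta\,\|u^{(i)}\|_G . \tag{6.2}$$

*Here $C$ depends only on $n,p,S$.*

We now prove theorem 1.1 (ii). Let $\mathfrak F$ be closed. If it contains all pairs, a cube will do. Otherwise let $(i_s,N_s)$, $s=1,2,\dots$, be a sequence of pairs outside $\mathfrak F$ in which each such pair occurs infinitely often. Let $S_s$ consist of the $(m,l)\in\mathfrak F$ with $l\le s$.

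Apply theorems 5.1 and 6.1 to $S_s$ and $(i_s,N_s)$. The constant $A_s=C(A+1)$ in (6.1) does not depend on $\eta$. We may therefore first choose $0<\lambda_s\le2^{-s-3}$ with $\lambda_sA_s\le1/s$, and afterwards take $\eta$ as small as we please. Let $G_s$ and $u_s$ arise from $G$ and $u$ by the map $t\mapsto2^{-s}e_1+\lambda_st$. We obtain

$$\|x^{(m)}\|_{G_s}\le s^{-1}\|x^{(l)}\|_{G_s}\qquad\big((m,l)\in S_s,\ x=0\text{ in }G_s\cap H\big), \tag{6.3}$$

$$\|u_s^{(N_s)}\|_{G_s}<s^{-1}\|u_s^{(i_s)}\|_{G_s}. \tag{6.4}$$

The $G_s$ are disjoint. The part of each with $t_n<0$ is nonempty and lies in the box $B=(-1,1)^{n-1}\times(-1,0)$. Hence

$$\Omega=B\cup G_1\cup G_2\cup\cdots$$

is a bounded domain.

The function equal to $u_s$ in $G_s$ and to zero elsewhere is smooth in $\Omega$, and each of its derivatives is bounded. The sets $G_s$ shrink to the origin, which is not in $\Omega$. So they eventually miss the supports of any finite set of functions in $C_0^\infty(\Omega)$. By (6.4), no pair outside $\mathfrak F$ satisfies (1.1), whatever the value of $\varepsilon$.

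Now let $(m,l)\in\mathfrak F$ and $x\in W^l_p(\Omega)$. Let $\bar x$ be the extension of $x|_B$ to $(-1,1)^n$ by reflection. For $k\ge l$ put $R_k=\bigcup_{s\ge k}G_s$. We apply (6.3) to $x-\bar x$ and add the $p$-th powers. This gives

$$\|x^{(m)}\|_{R_k}\le\|\bar x^{(m)}\|_{R_k}+k^{-1}\|(x-\bar x)^{(l)}\|_{R_k}\le Ck^{-1}\|x^{(l)}\|_\Omega+C\sum_{j<l}\|x^{(j)}\|_B ,$$

with $C$ independent of $k$. Given $\varepsilon$, fix $k$ with $C/k<\varepsilon/2$. The set $\Omega\setminus R_k$ is covered by finitely many boxes contained in $\Omega$. We apply (1.1), with a sufficiently small constant, to $x^{(m)}$ on these boxes and to the $x^{(j)}$, $j<l$, on $B$. The result is (1.1) for $\Omega$. Thus $\mathfrak F(\Omega)=\mathfrak F$. ∎

**Remark.** Suppose that (1.1) is required only for *some* $\varepsilon$, so that it becomes an inequality of Poincaré type. Section 3 applies without change, and the domain just constructed has the same pairs in both senses. Theorems 1.1 and 1.2 therefore hold for these inequalities too.

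## Appendix A

**Proof of theorem 6.1.** We first replace $\mu$ by a continuous density. Let $\omega$ be a smooth probability density supported near $0$ in the half-space $y_n<0$. If $v\in\mathcal D$ and $y_n<0$, then $v(\,\cdot\,+y)\in\mathcal D$. Integrating the $p$-th power of (5.1) over these translates, we see that (5.1) holds for $\mu*\omega$. If the support of $\omega$ is small, $\mu*\omega$ is carried by $Q\cup H$, and the part in $H$ contributes nothing.

Lebesgue measure on $Q$ satisfies (5.1) with a constant $C$, by integration in $t_n$. Hence the positive continuous function $\varrho=\mu*\omega+\delta$, $\delta>0$, satisfies

$$\int_Q|v^{(m)}|^p\varrho\,dt\le(A+C)^p\int_Q|v^{(l)}|^p\varrho\,dt\qquad(v\in\mathcal D,\ (m,l)\in S). \tag{A.1}$$

If $\delta$ and the support of $\omega$ are small, (5.2) holds for $\varrho\,dt$ on $Q$. After multiplication by a constant we may assume that $\varrho\le1$.

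Divide $Q$ into cubic cells of side $h$, so small that $\varrho$ varies by a factor of at most $2$ on each cell. For every vertex $z$ of a cell put $r_z=h\varrho(z)^{1/(n-1)}$. Let $X_z$ be the cross formed by the $n$ boxes

$$|t_k-z_k|<h,\qquad|t_j-z_j|<r_z\quad(j\ne k),\qquad k=1,\dots,n .$$

Put $G=\bigcup X_z$. The volume $|X_z|$ is comparable to $h^n\varrho(z)$. So is $|X_z\cap X_{z'}|$ if $z,z'$ are the ends of an edge of a cell. Each point lies in a bounded number of crosses.

Consequently, for continuous $g\ge0$, the upper and lower limits of $\int_Gg\,dt$ as $h\to0$ lie between two fixed positive multiples of $\int_Qg\varrho\,dt$. This proves (6.2) for small $h$.

To prove (6.1), let $I_z=z+(-r_z,0)^n$. This cube lies in every box of $X_z$. If $y\in W^1_p(X_z)$ has mean value zero on $I_z$, then

$$\|y\|_{X_z}\le Ch\,\|y^{(1)}\|_{X_z}. \tag{A.2}$$

Indeed, cut one of the boxes into about $h/r_z$ pieces, each comparable to a cube of side $r_z$. By Poincaré's inequality, the means of $y$ on two consecutive pieces differ by at most $Cr_z^{1-n/p}$ times the norm of $y^{(1)}$ on their union. The mean on $I_z$ is compared with that on a piece meeting it in the same way. By Hölder's inequality, every one of these means is therefore bounded by

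$$Cr_z^{1-n/p}(h/r_z)^{1-1/p}\|y^{(1)}\|_{X_z}\le Ch\,|X_z|^{-1/p}\|y^{(1)}\|_{X_z}.$$

Poincaré's inequality on each piece now gives (A.2).

Let $x\in W^l_p(G)$ vanish in $G\cap H$. Choose $P_z\in\mathcal P_{l-1}$ so that all derivatives of $x-P_z$ of order less than $l$ have mean value zero on $I_z$. Then $P_z=0$ if $z_n=0$, and repeated use of (A.2) gives

$$\|(x-P_z)^{(j)}\|_{X_z}\le Ch^{l-j}\|x^{(l)}\|_{X_z}\qquad(j\le l). \tag{A.3}$$

For a cell $Z$ let $e_Z$ be the sum of $\|x^{(l)}\|_{X_z}$ over its vertices. Let $z,z'$ be the ends of an edge of $Z$. By (A.3),

$$\|(P_z-P_{z'})^{(j)}\|_{X_z\cap X_{z'}}\le Ch^{l-j}e_Z\qquad(j\le l).$$

Expand $P_z-P_{z'}$ about a point of $X_z\cap X_{z'}$, and average over that point. We get

$$|X_z|^{1/p}\max_Z|(P_z-P_{z'})^{(j)}|\le Ch^{l-j}e_Z\qquad(j\le l). \tag{A.4}$$

By the triangle inequality this holds for any two vertices of $Z$.

Let $\chi\in C_0^\infty((-1,1)^n)$ have integer translates with sum $1$, and put

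$$v(t)=\sum_z\chi\big((t-z)/h\big)P_z(t).$$

Then $v\in\mathcal D$, since $P_z=0$ for $z_n=0$. By Leibniz' rule, (A.4) remains true with $v$ in place of $P_{z'}$. The case $j=l$ gives

$$\int_Z|v^{(l)}|^p\varrho\,dt\le Ce_Z^p .$$

The maximum of a polynomial of degree less than $l$ on $X_z$ is bounded by a constant times its $p$-th power mean on $Z$. So (A.3) and the case $j=m$ give

$$\|x^{(m)}\|^p_{X_z}\le Ce_Z^p+C\int_Z|P_z^{(m)}|^p\varrho\,dt\le Ce_Z^p+C\int_Z|v^{(m)}|^p\varrho\,dt .$$

We sum over all cells and their vertices, apply (A.1), and use $\sum e_Z^p\le C\|x^{(l)}\|_G^p$. This yields (6.1). ∎

## Appendix B

*Applications of theorem 1.1.* We begin with an observation on a closed set $\mathfrak F$ containing $(m,l)$:

(B.1) *If $J_N$ contains a block $[a,b]$ with $a\le m$ and $b\ge l$, then it contains $[0,b]$.*

In fact, if $a>0$, then $j=a-1$ satisfies (1.2), and the argument can be repeated.

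**Proof of theorem 1.2.** Put $k=l-m$, and let $\mathfrak F_0$ be the set of pairs $(m',l')$ described in the theorem. Its sets (1.3) are

$$J_N=\begin{cases}\{N\}&\text{if }N<l,\\ [m,N-k]\cup\{N\}&\text{if }k\ge2\text{ and }l\le N<l+k,\\ [0,N-k]\cup\{N\}&\text{otherwise.}\end{cases}$$

By theorem 1.1 it suffices to show that $\mathfrak F_0$ is the smallest closed set containing $(m,l)$.

In any closed set containing $(m,l)$, the block $[N,N]$ gives $[m,N-k]\subset J_N$ for $N\ge l$. If $N\ge l+k$, we apply (B.1) to the block $[m,N-k]$. If $k=1$, we apply it to $[m,N]$. So the closed set contains $\mathfrak F_0$.

To see that $\mathfrak F_0$ is closed, let $(m',l')\in\mathfrak F_0$. The set $J_N^{m',l'}$ is empty unless $N\ge l'\ge l$, and it always lies in $[0,N-k]$. Only the middle case above needs attention. There the only block of $J_N$ with $b\ge l$ is $[N,N]$. Moreover $l'\le N<l+k$ forces $m'\ge m$. Hence $J_N^{m',l'}\subset[m,N-k]$. ∎

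**Theorem B.1.** *Let $\Omega\subset E^n$ be a bounded domain, and $1<p<\infty$.*

(a) *If the imbedding of $W^l_p(\Omega)$ in $L_p(\Omega)$ is compact for the norm $(\|x\|_p^p+\|x^{(l)}\|_p^p)^{1/p}$, then the corresponding imbedding of every higher order is compact.*

(b) *Suppose that $\Omega$ has a Friedrichs pair, and let $k$ be the least value of $l-m$ in $\mathfrak F(\Omega)$. Then for all large $N$, the pair $(j,N)$ is a Friedrichs pair exactly when $j\le N-k$.*

(c) *If $(l-1,l)$ is a Friedrichs pair, so is $(m,l)$ for every $m<l$. If $n\ge3$ and $l\ge2$, then every subset of $[0,l-2]$ equals $\{m:(m,l)\in\mathfrak F(\Omega')\}$ for some bounded domain $\Omega'\subset E^n$.*

**Proof.** Compactness in (a) is equivalent to $(0,l)\in\mathfrak F(\Omega)$. For if (1.1) holds, a bounded sequence has a subsequence converging weakly in $L_p$, and (1.1) makes it a Cauchy sequence, as in [*10*; Appendix B]. If (1.1) fails for some $\varepsilon$, we use large multiples of finitely many terms of a sequence in $C_0^\infty(\Omega)$ which is dense in the dual of $L_p$. We obtain functions $x_s$ with $\|x_s\|_p=1$ and $\|x_s^{(l)}\|_p\le1/\varepsilon$ which tend weakly to zero in $L_p$, and these have no convergent subsequence.

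Now (a), (b) and the first assertion of (c) follow from the sufficiency part of theorem 1.2.

For the last assertion let $M\subset[0,l-2]$. Define a set of pairs by $J_N=\{N\}$ for $N<l$, $J_l=M\cup\{l\}$, and $J_N=[0,N]$ for $N>l$. Closedness has to be checked only for $N=l$ and the pairs $(m,l)$, $m\in M$. The only admissible block is then $[l,l]$, and it gives $j=m$. Theorem 1.1 (ii) applies. ∎

**Remark.** Theorem 1.1 contains implications which do not come from a single hypothesis. If $(1,4)$ and $(4,6)$ are Friedrichs pairs, then $[1,4]\subset J_6$, and (B.1) shows that $(0,6)$ is a Friedrichs pair. By theorem 1.2, neither of the two implies $(0,6)$ by itself when $n\ge3$.
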